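# The Sample Complexity of Maximum Subgroup Discrepancy from Frequencies and Pairwise Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit for intersectional bias compares two distributions on all subgroups defined by $d$ protected attributes. The largest difference is the Maximum Subgroup Discrepancy (MSD). Němeček et al. showed that $N$ samples estimate it with error $O(\sqrt{d/N})$.

We replace $d$ by an explicit number $D\le d$, which depends on the distribution only through the attribute frequencies and the largest eigenvalue $\lambda$ of the correlation matrix. For balanced attributes, $D$ is of order $\lambda+\log d$, with no assumption on higher-order dependence. The rate $\min\{1,\sqrt{D/N}\}$ is minimax optimal up to universal constants for every frequency vector, every $\lambda\ge2$ and every $N$, as soon as $D$ exceeds a universal constant. The lower bound holds even for testing equality, when one distribution and the first two moments of the other are known.

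## 1 Introduction

Providers of AI systems are increasingly required to check their data for bias. A basic check compares the data with a reference population, such as a census, on all intersections of protected groups. Němeček, Kozdoba, Kryvoviaz, Pevný and Mareček [15] formalized this comparison as MSD. Their main theorem states that, with $d$ binary attributes and at least $N$ samples from each distribution, with probability at least $1-2\delta$,

$$
\mathrm{MSD}(\mu,\nu)\le \mathrm{MSD}(\hat\mu,\hat\nu)+4\sqrt{\frac{2d+\log(2/\delta)}{2N}} .
$$

Their proof also gives the reverse inequality, so $O(d/\varepsilon^2)$ samples suffice for accuracy $\varepsilon$.

This leaves three questions. (1) For which populations do far fewer samples suffice? (2) Can such populations be recognized from one-way and two-way tables, although MSD involves intersections of every order? (3) Could another estimator do better, given that only one number is sought?

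In this paper, we **(i)** define an effective number of attributes $D\le d$ from the first two moments, and **(ii)** prove that the empirical MSD has error $O(\sqrt{D/N})$. For balanced, weakly correlated attributes, this reduces the sample size from linear to logarithmic in $d$. We then **(iii)** prove a matching lower bound for all estimators and tests, with no logarithmic gap. Finally, we **(iv)** show that the same analysis bounds the running time of a simple search for the most discrepant subgroup.

### 1.1 Problem description

Unprotected features do not affect MSD, so we consider distributions $\mu,\nu$ on $\{0,1\}^d$. The *literals* are the functions $x_j$ and $\bar x_j=1-x_j$. A *term* is a set $S$ of literals, and its *subgroup* $\mathcal X_S$ is the set on which they all equal 1. We identify a term with the indicator of its subgroup when convenient. Following [15],

$$
\mathrm{MSD}(\mu,\nu)=\max_S|\mu(\mathcal X_S)-\nu(\mathcal X_S)| .
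$$

We observe $N_1$ samples from $\mu$ and $N_2$ from $\nu$, all independent. The empirical distributions are $\hat\mu,\hat\nu$, and $N=\min(N_1,N_2)$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Logarithms are natural.

Section 2 reviews earlier work. Section 3 defines $D$ and proves the upper and lower bounds. Section 4 treats computation, and Section 5 concludes.

## 2 Background and Related work

**Table 1.** Samples needed to estimate MSD to a small accuracy $\varepsilon$ with constant confidence, for large $d$ and $2\le\lambda\le d$.

| Assumption | Samples | Reference |
|---|---|---|
| None | $O(d/\varepsilon^2)$ | [15] |
| None | $\Omega(d/\varepsilon^2)$ | Theorem 3.6 |
| Frequencies $1/2$, eigenvalues $\le\lambda$ | $\Theta((\lambda+\log d)/\varepsilon^2)$ | Theorems 3.1, 3.6 |
| Frequencies $\eta\in[1/d,1/2]$, eigenvalues $\le\lambda$ | $\Theta(\min\{d,(\lambda+\log(\eta d))/\eta\}/\varepsilon^2)$ | Theorems 3.1, 3.6 |

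### 2.1 Distances on Measure Spaces

For total variation, testing [17] and distance estimation [21] need fewer samples than learning the distribution. Lower bounds for learning therefore do not answer question (3).

The closest work on that question is by Bun, Desai and Ferreira Pinto [6], who study identity testing against a general class of distinguishers. They characterize its sample complexity by the Rademacher complexity up to a quadratic gap, and show that their upper bound is tight up to a logarithm for some classes. For conjunctions, we obtain constant-factor bounds over each family of distributions considered below. Related lower bounds for testing properties of functions appear in [3, 7].

### 2.2 Subgroup and Intersectional Fairness

Kearns et al. [12] bound the sample complexity of subgroup fairness through the VC dimension, which is of order $d$ for conjunctions. A sequel [16] to [15] shows that statistical parity subgroup fairness is proportional to MSD between the positively and negatively classified populations.

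### 2.3 Uniform convergence

For frequent itemsets, Riondato and Upfal give bounds in terms of transaction lengths [18] and Rademacher averages [19]. In our setting every record satisfies exactly $d$ literals, so length gives no saving. Local Glivenko–Cantelli bounds [4, 8] depend on the frequencies, but concern single attributes. Holzman, Moran and Shlimovich [9] prove uniform laws under bounded total correlation for much more general events, with sample sizes superexponential in $d$.

### 2.4 Proof techniques

Our counting argument uses the fingerprints and containers of Kleitman and Winston [13], developed further in [2, 20]. The entropy calculation in Corollary 3.5(b) is similar to the entropic proof of Chang's inequality [10]. The lower bound uses the second moment method [11, 17], with a perturbation modeled on rank-one spiked tensors [14].

## 3 Effective Number of Attributes

The *frequency* of attribute $j$ is $p_j=\min\{\mu(x_j=0),\mu(x_j=1)\}$. Constant attributes cause no sampling error and are ignored. For $p\in(0,1/2]^d$ and $\lambda\ge1$, let $\mathcal M(p,\lambda)$ be the set of distributions with frequencies $p$ whose correlation matrix has all eigenvalues at most $\lambda$. Taking $\lambda=d$ places no restriction on the dependence.

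The *effective number of attributes* is

$$
D_N(p,\lambda)=\min\Big\{z\ge1:\ \sum_{j=1}^d\min\big\{p_j\sqrt{zN},\ \sqrt{zp_j},\ 1,\ e^{\lambda-zp_j}\big\}\le z\Big\}. \tag{1}
$$

For $z\le N$, an attribute counts fully only if its frequency lies between $1/z$ and $\lambda/z$. Rarer attributes are discounted polynomially, and more common ones exponentially.

Each summand is at most 1, so $D_N\le d$. Also, $D_N$ is nondecreasing in $N$ and $\lambda$.

As an example, let all frequencies equal $\eta\ge1/d$, and let $N\ge1/\eta$. Then $u=\eta D_N$ is at least 1 and solves $u=\eta d\min\{1,e^{\lambda-u}\}$. Hence

$$
D_N\asymp\min\Big\{d,\ \frac{\lambda+\log(\eta d)}{\eta}\Big\}. \tag{2}
$$

### 3.1 Sample Complexity

**Theorem 3.1.** *Let $\mu\in\mathcal M(p,\lambda)$. Then*

$$
\mathbb E\,\mathrm{MSD}(\mu,\hat\mu)\le C\sqrt{D_N(p,\lambda)/N}. \tag{3}
$$

*Let also $\nu\in\mathcal M(p',\lambda')$ and $D=\max\{D_N(p,\lambda),D_N(p',\lambda')\}$. For $\delta\in(0,1)$, with probability at least $1-2\delta$,*

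$$
-\sqrt{\frac{\log(1/\delta)}N}\ \le\ \mathrm{MSD}(\hat\mu,\hat\nu)-\mathrm{MSD}(\mu,\nu)\ \le\ C\sqrt{\frac DN}+\sqrt{\frac{\log(1/\delta)}N}. \tag{4}
$$

The estimator is the same as in [15] and needs no knowledge of $p$ or $\lambda$. The left inequality in (4) is the statement of [15] with the dimension removed, and is elementary. The substance is the right inequality, which limits how much spurious bias an audit can report.

The proof shows that few subgroups are large. Call attribute $j$ *frozen* in an event $B$ of positive mass if one of its values has probability less than $p_j/2$ conditionally on $B$. Let $K(B)$ be the set of frozen attributes.

**Lemma 3.2.** *Let $\mu$ be a mixture of distributions. Suppose that in each component, both values of every attribute $j$ have probability at least $p_j$, and the correlation matrix has eigenvalues at most $\lambda$. Then, for every event $B$ of positive mass,*

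$$
\sum_{j\in K(B)}p_j\le\frac{4\lambda}{\mu(B)}. \tag{5}
$$

*In particular, this holds for $\mu\in\mathcal M(p,\lambda)$.*

*Proof.* Let $t$ be the left side of (5), and assume $t>0$. For $j\in K(B)$, let $v_j$ be the value that is unlikely given $B$. Put $Z=\sum_{j\in K(B)}\mathbf 1[x_j=v_j]$, so that $\mathbb E[Z\mid B]\le t/2$.

In a fixed component, $Z$ has some mean $m\ge t$ and variance at most $\lambda\sum_{j\in K(B)}\operatorname{Var}(x_j)\le\lambda m$. Since $(t-Z)_+\le(t/m)(m-Z)_+$, this component satisfies $\mathbb E(t-Z)_+^2\le\lambda t^2/m\le\lambda t$. Averaging over the components and applying Jensen's inequality on $B$ gives

$$
\mu(B)\,t^2/4\le\mathbb E(t-Z)_+^2\le\lambda t. \qquad\square
$$

**Lemma 3.3.** *Assume (5). Let $z\ge1$ and $J\subseteq[d]$ satisfy*

$$
\sum_{j\in J}\min\{1,e^{\lambda-zp_j}\}\le z. \tag{6}
$$

*Then, for $0<m\le1$, at most $e^{6z/m}$ terms on the attributes $J$ have mass at least $m$.*

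*Proof.* Let $S$ be such a term. We build a *fingerprint* $F\subseteq S$, starting from the empty set. While some literal of $S\setminus F$, on an attribute $j$, fails with probability at least $p_j/2$ given $\mathcal X_F$, add it to $F$.

Write $p(F)$ for the sum of $p_j$ over the attributes of $F$. Each addition multiplies the mass by at most $e^{-p_j/2}$, and the mass stays at least $m$. Thus $p(F)\le2\log(1/m)$. By (6), the number of possible fingerprints is at most

$$
e^{2z\log(1/m)}\prod_{j\in J}\big(1+2e^{-zp_j}\big)\le e^{2z(1+\log(1/m))}\le e^{2z/m}.
$$

When the process stops, every literal of $S\setminus F$ selects the likely value of an attribute in $K=K(\mathcal X_F)\cap J$. Hence $S$ is determined by $F$ and a subset of $K$. By (6), at most $z$ attributes of $K$ have $p_j\le\lambda/z$. By (5), at most $4z/m$ have $p_j>\lambda/z$. The number of terms is therefore at most $e^{2z/m}2^{5z/m}\le e^{6z/m}$. $\square$

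For a class $\mathcal F$ of indicator functions and $N$ samples from $\mu$, write $\Delta(\mathcal F)=\mathbb E\max_{f\in\mathcal F}|\hat\mu(f)-\mu(f)|$.

**Lemma 3.4.** *Let $a\ge1$. Suppose that the events $B_1,\dots,B_L$ satisfy $\mu(B_n)\log n\le a$ for all $n$, and $\log L\le\sqrt{aN}$. Then $\Delta(\{B_1,\dots,B_L\})\le C\sqrt{a/N}$.*

*Proof.* By Bernstein's inequality [5, Ch. 2], $|\hat\mu(B)-\mu(B)|\le\sqrt{2\mu(B)t/N}+t/N$ except with probability $2e^{-t}$. Apply this to $B_n$ with $t=2\log n+s$. Except with probability $4e^{-s}$, all deviations are at most

$$
\sqrt{(4a+2s)/N}+2\sqrt{a/N}+s/N .
$$

Integrating over $s\ge0$ proves the claim. $\square$

*Proof of Theorem 3.1.* The empirical distribution of $N_1$ samples is the average of those of its subsamples of size $N$. By convexity, it suffices to prove (3) for $N_1=N$. Relabel the values so that $\mu(x_j=1)=p_j$. Put $z=D_N(p,\lambda)$, and assume $z\le N$, since otherwise (3) is trivial.

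Split the attributes into

$$
J=\{j:p_j>1/z\},\qquad V=\{j:1/N\le p_j\le1/z\},\qquad V_0=\{j:p_j<1/N\}.
$$

Evaluating the minimum in (1) on each part shows that $J$ satisfies (6), and that

$$
\sum_{j\in V}\sqrt{p_j}\le\sqrt z,\qquad \sum_{j\in V_0}p_j\le\sqrt{z/N}. \tag{7}
$$

*Step 1: the class $\mathcal F_J$ of terms on $J$.* Put $m_0=\sqrt{z/N}$. Call a term *heavy* if its mass is at least $m_0$. Call it a *border* term if it is not heavy but arises by adding one literal to a heavy term.

List the heavy terms by decreasing mass, followed by the border terms. Each summand in (6) is at least $e^{-z/2}$, so $1+2|J|\le1+2ze^{z/2}\le e^{2z}$. By Lemma 3.3, the length $L$ of the list satisfies

$$
\log L\le6z/m_0+2z\le8\sqrt{zN}.
$$

If the $n$-th term is heavy, its mass times $\log n$ is at most $6z$, again by Lemma 3.3. For a border term, this product is at most $m_0\log L\le8z$. So Lemma 3.4 applies with $a=64z$.

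Every other subgroup $B'$ lies inside a border subgroup $B$, as one sees by adding its literals one at a time. Then

$$
|\hat\mu(B')-\mu(B')|\le\max\{\hat\mu(B),\mu(B)\}\le m_0+|\hat\mu(B)-\mu(B)| .
$$

Hence $\Delta(\mathcal F_J)\le C\sqrt{z/N}$. This step uses only (5) and (6).

*Step 2: the class $\mathcal G_V$ of conjunctions of the literals $x_j$, $j\in V$.* Number $V$ so that $p_1\ge p_2\ge\cdots$. List the conjunctions by their largest index, with the empty one first. A conjunction with largest index $j$ has position at most $2^j$ and mass at most $p_j$. By (7),

$$
jp_j\le(j\sqrt{p_j})^2\le z,\qquad |V|\le\sqrt{zN}.
$$

Lemma 3.4 gives $\Delta(\mathcal G_V)\le C\sqrt{z/N}$.

*Step 3: combining the classes.* Let $R(\mathcal F)=\mathbb E\max_{f\in\mathcal F}\frac1N\sum_n\sigma_nf(X_n)$, where $X_n$ are the samples and $\sigma_n$ are independent uniform signs. The symmetrization inequalities [5, Ch. 11] give

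$$
\Delta(\mathcal F)\le4R(\mathcal F)+2N^{-1/2},\qquad R(\mathcal F)\le2\Delta(\mathcal F)+N^{-1/2}.
$$

The contraction principle [5, Ch. 11] states that composing with a 1-Lipschitz function does not increase $R$. For indicators, $fg=(f+g-|f-g|)/2$. The class $\mathcal F\mathcal G$ of products therefore satisfies $R(\mathcal F\mathcal G)\le R(\mathcal F)+R(\mathcal G)$.

Every term on $J\cup V$ is a product of a member of $\mathcal F_J$, a member of $\mathcal G_V$, and one member of $\{1,\bar x_j\}$ for each $j\in V$. Moreover,

$$
R(\{1,\bar x_j\})\le\mathbb E\Big|\frac1N\sum_n\sigma_nX_{n,j}\Big|\le\sqrt{p_j/N}.
$$

By (7) and Steps 1 and 2, the terms on $J\cup V$ have $\Delta\le C\sqrt{z/N}$.

Let $E$ be the event that some attribute in $V_0$ equals 1. Outside $E$, every term agrees with a term on $J\cup V$ or with the zero function. Including $V_0$ thus costs at most $\mathbb E[\mu(E)+\hat\mu(E)]\le2\sqrt{z/N}$. This proves (3).

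*Step 4: concentration.* By Jensen's inequality, the triangle inequality and (3),

$$
0\le\mathbb E\,\mathrm{MSD}(\hat\mu,\hat\nu)-\mathrm{MSD}(\mu,\nu)\le C\sqrt{D/N}.
$$

Changing one sample changes the empirical MSD by at most $1/N_1$ or $1/N_2$. The squares of these bounds, over all samples, sum to at most $2/N$. By the bounded differences inequality [5, Ch. 6], a deviation of $t$ from the mean in a given direction has probability at most $e^{-Nt^2}$. This proves (4). $\square$

The eigenvalue bound entered only through (5), so the result extends to other kinds of dependence.

**Corollary 3.5.**

*(a) Let $\mu$ be a mixture of any number of distributions, each with frequencies at least $\eta$ and correlation eigenvalues at most $\lambda$. Then*

$$
\mathbb E\,\mathrm{MSD}(\mu,\hat\mu)\le C\sqrt{\frac{\lambda+\log(e+\eta d)}{\eta N}} .
$$

*(b) Let $\mu$ have frequencies $p$ and total correlation $T=\sum_jH(x_j)-H(x)$. Then (3) holds with $\lambda=2T+2$.*

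For example, part (a) applies with $\lambda=1$ to any population whose attributes have been flipped independently with probability $\eta\le1/2$ for privacy.

*Proof.* For (a), use Lemma 3.2 and Step 1 with $p_j=\eta$, $J=[d]$ and $z=(\lambda+\log(e+\eta d))/\eta$. These satisfy (6), and the case $z>N$ is trivial.

For (b), subadditivity of conditional entropy gives $\sum_jI(x_j;\mathbf 1_B)\le T+\log2$. For Bernoulli parameters $a\le b$, we have $\mathrm{KL}(a\|b)\ge(b-a)^2/(2b)$. Each frozen attribute therefore has $I(x_j;\mathbf 1_B)\ge\mu(B)p_j/8$, and (5) follows. $\square$

### 3.2 MSD Estimation As Testing

An accurate estimator of MSD can tell equal distributions from distant ones. We show that this easier task already requires the sample size of Theorem 3.1.

**Theorem 3.6.** *There are universal constants $c,C_0>0$ with the following property. Let $p\in(0,1/2]^d$, $\lambda\ge2$ and $N\ge1$ satisfy $D=D_N(p,\lambda)\ge C_0$. Then there are $\mu\in\mathcal M(p,\lambda)$ and a random distribution $\nu$ such that:*

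1. *$\nu$ always has the same mean and covariance matrix as $\mu$;*
2. *$\mathrm{MSD}(\mu,\nu)\ge c\min\{1,\sqrt{D/N}\}$ always;*
3. *$\|\mathbb E\,\nu^{\otimes N}-\mu^{\otimes N}\|_{TV}\le1/10$.*

*Consequently, with the infimum taken over all estimators,*

$$
\inf_{\widehat M}\ \sup_{\mu,\nu\in\mathcal M(p,\lambda)}\mathbb E\big|\widehat M-\mathrm{MSD}(\mu,\nu)\big|\ \asymp\ \min\Big\{1,\sqrt{D/N}\Big\}. \tag{8}
$$

Thus no procedure improves on the empirical MSD over $\mathcal M(p,\lambda)$ by more than a constant factor. Taking $\eta=1/d$ in (2) shows that the order $d/\varepsilon^2$ cannot be lowered without assumptions. Some condition like $D\ge C_0$ is needed, since a single balanced attribute leaves nothing to estimate. When $D<C_0$, Theorem 3.1 already gives the rate $N^{-1/2}$.

The construction hides the bias in an interaction among three groups of attributes.

**Lemma 3.7.** *Let $k,M\ge1$ be integers and $\alpha\in(0,1]$. Let $\pi$ be a product distribution on $6kM$ attributes with means*

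$$
\frac1{4k}\le r_j\le\min\Big\{\frac1k,\frac12\Big\}.
$$

*Let $\mu=\alpha\pi+(1-\alpha)\pi_0$ for any distribution $\pi_0$. There is a random $\nu$, always with the same first two moments as $\mu$, such that*

$$
\chi^2\big(\mathbb E\,\nu^{\otimes N}\,\big\|\,\mu^{\otimes N}\big)\le\frac1{50k}.
$$

*Moreover, for each value of $\nu$, some conjunction $B$ of negative literals satisfies*

$$
\nu(B)-\mu(B)\ge c\min\Big\{\alpha,\sqrt{\alpha k\log(2M)/N}\Big\}.
$$

*Proof.* Put $q=1/(4k)$. We generate $\mu$ from independent hidden variables:

- a switch $O\sim\mathrm{Ber}(\alpha)$;
- bits $Y_j\sim\mathrm{Ber}(q)$;
- bits $Y'_j$ with $\mathbb P(Y'_j=0)=(1-r_j)/(1-q)$;
- a draw from $\pi_0$.

If $O=1$, set $x_j=\max(Y_j,Y'_j)$. Otherwise, use the draw from $\pi_0$.

Divide the attributes into three groups, each group into $k$ blocks, and each block into $M$ pairs. Independently in each block, select a uniformly random pair, and label its members *plus* and *minus* in random order.

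For group $t$, set $\psi_t=0$ unless exactly one of its $2k$ selected attributes has $Y_j=1$. In that case, let $\psi_t=\pm1$ be the label of this attribute. Let $\nu$ be the law of $x$ after reweighting the hidden variables by

$$
1+\beta\,O\,\psi_1\psi_2\psi_3,\qquad \beta=\min\Big\{1,\sqrt{\frac{k\log(2M)}{10\alpha N}}\Big\}.
$$

For a fixed selection, the $\psi_t$ are independent with mean zero, so this is a probability density. Any two attributes miss at least one group. Integrating out that group's $\psi_t$ shows that their joint law is unchanged.

*Discrepancy.* Let $B$ require all $3k$ minus attributes to be 0. Since $1-r\ge4^{-r}$ on $[0,1/2]$,

$$
\nu(B)-\mu(B)=\alpha\beta\big(kq(1-q)^{2k-1}\big)^3\prod_{j\text{ minus}}\mathbb P(Y'_j=0)\ge\alpha\beta\,8^{-3}4^{-3}.
$$

*Second moment.* Take two independent selections, with functions $\psi_t,\tilde\psi_t$. For block $b$ of group $t$, put $\xi_{tb}=0$ if the selected pairs differ. Otherwise, put $\xi_{tb}=1$ if the labels agree and $\xi_{tb}=-1$ if they do not. These variables are independent, and take each of the values $\pm1$ with probability $1/(2M)$. Let $\rho_t=\frac1k\sum_b\xi_{tb}$.

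In $\mathbb E_Y[\psi_t\tilde\psi_t]$, configurations in which $\psi_t$ is determined by an unshared pair cancel, by swapping the two bits of that pair. Therefore

$$
\mathbb E_Y[\psi_t\tilde\psi_t]=2q(1-q)^{n_t-1}\sum_b\xi_{tb}=\gamma_t\rho_t ,
$$

where $n_t$ counts the attributes of group $t$ in either selection. The factor $\gamma_t\in[0,1]$ depends only on the numbers $|\xi_{tb}|$.

Put $\theta=N\alpha\beta^2/k\le\log(2M)/10$. Passing from the hidden variables to $x$ cannot increase $\chi^2$, so

$$
1+\chi^2\le\mathbb E\Big(1+\alpha\beta^2\prod_t\gamma_t\rho_t\Big)^N\le\mathbb E\exp\Big(\theta k\prod_t\gamma_t\rho_t\Big)\le\mathbb E\,e^{\theta k\rho_1\rho_2\rho_3}.
$$

For the last step, condition on the $|\xi_{tb}|$. The product $\rho_1\rho_2\rho_3$ is then symmetric, so both exponentials may be replaced by hyperbolic cosines.

We have $\cosh(ab)-1\le a^2(\cosh b-1)$ for $|a|\le1$, and $\cosh(\log(2M))-1\le M$. Integrating out $\rho_1$ thus gives

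$$
\Big(1+\frac{\cosh(\theta\rho_2\rho_3)-1}{M}\Big)^k\le\exp\big(k\rho_2^2\rho_3^2/100\big).
$$

The variable $\sqrt k\rho_2$ is sub-Gaussian with variance proxy 1. Hence $\mathbb Ee^{sk\rho_2^2}\le(1-2s)^{-1/2}\le1+2s$ for $0\le s\le1/4$. Taking $s=\rho_3^2/100$ and using $\mathbb E\rho_3^2\le1/k$ completes the proof. $\square$

*Proof of Theorem 3.6.* Let $C_0$ be a large integer. We may assume $N\ge C_0$. Otherwise, use the construction for $C_0$ samples, noting that $D_{C_0}\ge D_N\ge C_0$.

Put $z=\min(D,N)/2$ and $\varepsilon=\sqrt{z/N}\le1$. It suffices to obtain discrepancy $c\varepsilon$ with $\chi^2\le1/25$, because total variation is at most $\frac12\sqrt{\chi^2}$. We arrange that $\mu(x_j=1)=p_j$. Attributes not used below are independent of all others, under both $\mu$ and $\nu$.

We first record how to prescribe the means in Lemma 3.7. Suppose $\alpha\le1/2$ and $\alpha r_j\le p_j$. Let $\pi_0$ be the product distribution with means $(p_j-\alpha r_j)/(1-\alpha)\in[0,1]$. Then $\mu$ has means $p_j$. Its covariance is a diagonal matrix with entries at most $p_j(1-p_j)$, plus $\frac\alpha{1-\alpha}(r-p)(r-p)^\top$. Its correlation eigenvalues are therefore at most

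$$
1+4\alpha\sum_j\big(r_j^2/p_j+p_j\big), \tag{9}
$$

where the sum is over the attributes used.

Since $1\le z<D$, the sum in (1) exceeds $z$. So one of the following three ranges contributes more than $z/3$.

*Case 1: $1<zp_j\le2\lambda$.* There are more than $z/3$ such attributes. Apply Lemma 3.7 with

$$
k=\lfloor z/18\rfloor\ge z/36,\qquad M=1,\qquad r_j=1/(4k)\le9/z,\qquad\alpha=10^{-3}.
$$

Then $\alpha r_j\le p_j$, and (9) is at most $1+\frac43\alpha(81+2\lambda)\le\lambda$. The discrepancy is at least $c\varepsilon$.

*Case 2: $zp_j>2\lambda$.* These attributes satisfy $\sum_je^{-zp_j/2}>z/3$. Divide them into the classes $U<zp_j\le2U$, for $U=4,8,16,\dots$. Since $\sum_Ue^{-U/4}<1$, some class has $n>ze^{U/4}/3$ members. For this class $z/U>2$, because $p_j\le1/2$.

Put $k=\lceil z/(4U)\rceil\le z/(2U)$, so that $1/(4k)\le p_j\le1/k$ on the class. Put $M=\lfloor n/(6k)\rfloor$. Since $n/(6k)>Ue^{U/4}/9>1$, we have

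$$
2M\ge\max\{2,\,Ue^{U/4}/9\}\ge e^{U/8},
$$

and hence $k\log(2M)\ge z/32$. Apply Lemma 3.7 with $\alpha=1$ and $r_j=p_j$. The correlation matrix is the identity, and the discrepancy is at least $c\varepsilon$.

*Case 3: $zp_j\le1$.* Put $\varphi(s)=\min\{s,\sqrt{s/N}\}$. These attributes satisfy $\sum_j\varphi(p_j)\ge\varepsilon/3$.

We may also assume $\sum_jp_j\le1/2$. Otherwise, keep a subset with total frequency in $[1/3,1/2]$, which exists because $p_j\le1/z\le1/6$. This subset still has $\sum_j\varphi(p_j)\ge\varepsilon/3$, since $\varphi(p_j)\ge\varepsilon p_j$.

For $i\ge1$, let class $i$ consist of the $n_i$ attributes with $s_i<p_j\le2s_i$, where $s_i=2^{-i}/z$. Discard the classes with $n_i<6i^2$. For large $C_0$, their contribution to $\sum_j\varphi(p_j)$ is at most

$$
\sum_{i\ge1}6i^2\sqrt{\frac{2^{1-i}}{zN}}\le\frac{C\varepsilon}z\le\frac\varepsilon6 .
$$

In each remaining class, apply Lemma 3.7 with

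$$
k_i=\lfloor n_i/6\rfloor\ge\max\{i^2,n_i/12\},\qquad M=1,\qquad r_j=\frac1{4k_i},\qquad\alpha_i=\frac{k_is_i}2\le\frac1{24}.
$$

Here $\alpha_ir_j=s_i/8\le p_j$, and (9) is at most $1+3/4+2\alpha_i\le2$. We obtain distributions $\mu_i,\nu_i$ and a conjunction $B_i$ of negative literals with

$$
g_i:=\nu_i(B_i)-\mu_i(B_i)\ge c\,k_i\varphi(s_i).
$$

Since $k_i\ge n_i/12$ and $\varphi(2s_i)\le2\varphi(s_i)$, we have $\sum_ig_i\ge c\varepsilon$.

Let $\mu$ and $\nu$ be the products over the classes, with independent random selections. The correlation matrix is block diagonal, so its eigenvalues are at most 2. The subgroup $B=\bigcap_iB_i$ has $\mu(B)\ge1-\sum_jp_j\ge1/2$. Hence

$$
\nu(B)-\mu(B)=\prod_i\big(\mu_i(B_i)+g_i\big)-\prod_i\mu_i(B_i)\ge\mu(B)\sum_ig_i\ge c\varepsilon .
$$

By independence, $1+\chi^2\le\prod_{i\ge1}\big(1+1/(50i^2)\big)<1+1/25$. This proves statements 1–3 in all cases.

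For the lower bound in (8), assume by symmetry that $N_2=N$. Compare the estimate with half the separation in statement 2. This gives a test between the pairs $(\mu,\mu)$ and $(\mu,\nu)$. By statement 3, its two error probabilities, averaged over $\nu$, sum to at least $9/10$. So for some pair, the estimate is off by at least half the separation with probability at least $9/20$. The upper bound follows from (3) and the triangle inequality. $\square$

## 4 Practical Estimation

Theorem 3.1 applies to any method that maximizes the empirical discrepancy over all subgroups, such as the mixed-integer program of [15] without its minimum-size constraint. The counting argument also yields a running-time guarantee.

Fix $\varepsilon\le1/2$. List all terms with empirical mass at least $2\varepsilon$ in either sample, by extending listed terms one literal at a time, as in the Apriori algorithm [1]. Return the largest empirical discrepancy on the list.

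**Proposition 4.1.** *Let $\mu$ and $\nu$ satisfy the assumptions of Corollary 3.5(a), and let*

$$
N\ge\frac C{\varepsilon^2}\Big(\frac{\lambda+\log(e+\eta d)}\eta+\log\frac1\delta\Big).
$$

*With probability at least $1-2\delta$, the output is within $4\varepsilon$ of $\mathrm{MSD}(\mu,\nu)$, and the number of listed terms is at most*

$$
2\,(2d+1)^{2\log(1/\varepsilon)/\eta}\ 2^{4\lambda/(\eta\varepsilon)} .
$$

For fixed $\varepsilon$ and $\eta$, the search thus takes polynomial time whenever $\lambda=O(\log d)$.

*Proof.* By Corollary 3.5(a) and bounded differences, both $\mathrm{MSD}(\mu,\hat\mu)$ and $\mathrm{MSD}(\nu,\hat\nu)$ are at most $\varepsilon$ with the stated probability. Unlisted terms have empirical discrepancy below $2\varepsilon$, which gives the accuracy.

Each listed term has mass at least $\varepsilon$ under $\mu$ or $\nu$. Run the proof of Lemma 3.3 with $p_j=\eta$ and $m=\varepsilon$. A fingerprint has at most $2\log(1/\varepsilon)/\eta$ literals, and by (5) it freezes at most $4\lambda/(\eta\varepsilon)$ attributes. The count follows. $\square$

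## 5 Conclusion

Although MSD ranges over intersections of every order, attribute frequencies and pairwise correlations suffice to control its estimation error. The number of attributes in the bound of [15] can be replaced by $D_N(p,\lambda)$, which is never larger and can be exponentially smaller. For $\lambda\ge2$ and $D_N\ge C_0$, no estimator or test improves the resulting rate over $\mathcal M(p,\lambda)$.

We have not optimized the constants or evaluated the bounds on data. The minimax rate for $1\le\lambda<2$, and the rate when the whole correlation matrix is prescribed, are not determined here.
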